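# A short proof of the error bounds for elliptic control problems with gradient constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Günther and Hinze derived finite element error bounds for an elliptic control problem on a smooth domain in $\mathbb R^d$ $(d=2,3)$ with an $L^r$ control cost, $r>d$, a pointwise bound on the gradient of the state, and no control bounds. States are approximated by linear elements on quasi-uniform meshes, and controls are either left undiscretized or piecewise constant. We obtain the same bounds for both schemes from one short argument, in which a rescaled midpoint of the continuous and discrete solutions is inserted into both problems. As in earlier proofs, the standard $W^{1,\infty}$ error estimate for the state equation is taken as known. No optimality conditions, multipliers or additional regularity of the optimal control are used.

**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30

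**Keywords:** Elliptic optimal control problem, gradient constraints, error estimates, uniform convexity

## 1 Introduction

Pointwise bounds on the gradient of the state are used to limit material stresses, for instance in the control of cooling processes. The associated Lagrange multipliers are in general only measures, see Casas and Fernández [3], and this complicates any error analysis that starts from the optimality system.

Deckelnick, Günther and Hinze [5] analysed a mixed finite element method for such problems. Günther and Hinze [10] then considered continuous piecewise linear states on quasi-uniform meshes, combined with either variational discretization [11] or piecewise constant controls. For problem (1.2) below and small $h$, their Theorems 2.5 and 2.7 state that

$$\|y-y_h\|\le Ch^{\frac12(1-\frac dr)}\quad\text{and}\quad \|u-u_h\|_{L^r}\le Ch^{\frac1r(1-\frac dr)}.$$

Here $(y,u)$ and $(y_h,u_h)$ are the continuous and discrete optimal pairs, and $\|\cdot\|$ is the $L^2$-norm. Their proof uses the continuous and discrete optimality systems, a discrete Slater condition, and the structure and uniform boundedness of the discrete multipliers.

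The work closest to ours is that of Ortner and Wollner [13], who showed that variational discretization can be analysed without adjoint information. They construct admissible controls from a Slater point, compare the optimal values, and convert this comparison into an error bound by uniform convexity. For discretized controls they first prove a regularity result for the optimal control, which rests on the adjoint equation. Arguments with admissible comparison controls go back to Falk [8] and, for state constraints, to Meyer [12]. See [16] for nonsmooth polygonal domains, and [6] for a survey and a further error bound.

We prove the two theorems of [10] together in Theorem 2.2. The idea of combining admissible comparison controls with uniform convexity is that of [13]. The simplification lies in the choice of the comparison control. We take the midpoint of $u$ and $u_h$ and multiply it by a factor slightly below one. For piecewise constant controls we also average it over each element before inserting it into the discrete problem. This has two consequences.

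- Both optimal values are bounded by the cost of the same midpoint, up to a small error. Clarkson's inequality then gives the state and control estimates at once, with no preliminary estimate of the difference of the optimal values.
- Neither scaling nor averaging increases the control cost. We therefore never need to know how well $u$ is approximated by piecewise constants, so the regularity theorem of [13] and the optimality system behind it are not needed.

The only auxiliary result, Lemma 2.1, concerns the linear state equation. Its argument comes from [10] and is given in full.

We now formulate the problem. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded smooth domain, let $d<r<\infty$, and put $r'=r/(r-1)$. Let

$$a(y,z):=\int_\Omega\Big(\sum_{i,j=1}^d a_{ij}y_{x_i}z_{x_j}+a_0yz\Big),$$

where the coefficients are smooth on $\bar\Omega$, the matrix $(a_{ij})$ is symmetric and uniformly positive definite, and $a_0\ge0$. For $v\in L^r(\Omega)$ we denote by $\mathcal Gv\in H_0^1(\Omega)$ the solution of $a(\mathcal Gv,\phi)=\int_\Omega v\phi$ for all $\phi\in H_0^1(\Omega)$. Classical elliptic theory ([9, Chapter 9], [15]) gives

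$$\|\mathcal Gv\|_{W^{2,r}}\le C\|v\|_{L^r},\qquad \|\mathcal Gv\|_{W^{1,r}}\le C\|v\|_{W^{-1,r}},\tag{1.1}$$

where $W^{-1,r}(\Omega)$ is the dual of $W_0^{1,r'}(\Omega)$. Since $r>d$, the operator $\mathcal G$ maps $L^r(\Omega)$ boundedly into the space

$$Y:=W^{1,\infty}(\Omega)\cap H_0^1(\Omega),\qquad \|z\|_Y:=\operatorname*{ess\,sup}_{x\in\Omega}|\nabla z(x)|.$$

Given $\alpha>0$, $\delta>0$ and $y_0\in L^2(\Omega)$, set

$$J(z,v):=\frac12\|z-y_0\|^2+\frac\alpha r\|v\|_{L^r}^r,\qquad K:=\{z\in Y\mid \|z\|_Y\le\delta\}.$$

The control problem is

$$\min_{u\in L^r(\Omega)}J(y,u)\quad\text{subject to}\quad y=\mathcal Gu\in K.\tag{1.2}$$

The Slater condition imposed in [10] is equivalent to $\delta>0$, because the zero control has state zero. The admissible controls form a nonempty closed convex subset of the reflexive space $L^r(\Omega)$, on which the reduced cost is continuous, coercive and strictly convex. Hence (1.2) has a unique solution.

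By Poincaré's inequality, $\|z\|\le c_P\|z\|_Y$ for $z\in Y$. The tracking term is therefore Lipschitz on $K$. With $L:=c_P(c_P\delta+\|y_0\|)$ we have

$$\frac12\|z-y_0\|^2-\frac12\|\tilde z-y_0\|^2=\int_\Omega\Big(\frac{z+\tilde z}2-y_0\Big)(z-\tilde z)\le L\|z-\tilde z\|_Y\qquad\forall z,\tilde z\in K.\tag{1.3}$$

## 2 Finite element discretization

We work in the setting of [10]. Thus $\mathcal T_h$ is a quasi-uniform triangulation of $\Omega$ of mesh size $h$, with curved elements along $\partial\Omega$, and $X_{h0}\subset Y$ is the associated space of continuous linear finite elements, suitably modified on the boundary elements. The discrete state $\mathcal G_hv\in X_{h0}$ is defined by $a(\mathcal G_hv,\phi_h)=\int_\Omega v\phi_h$ for all $\phi_h\in X_{h0}$.

The only property of $\mathcal G_h$ that we use, besides linearity, is the standard estimate

$$\|\mathcal Gv-\mathcal G_hv\|_Y\le Ch^{1-\frac dr}\|v\|_{L^r}\qquad\forall v\in L^r(\Omega),\ 0<h\le h_0.\tag{2.1}$$

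It is the $W^{1,\infty}$ best approximation property of the Ritz projection, combined with the interpolation error estimate and (1.1). See [14] and [2, Chapter 8], and compare [7] for curved boundaries. As in [10], we take (2.1) as known for the elements in use. Constants $C$ are independent of $h$.

**Variational discretization and piecewise constant controls.** Let $U_h$ be the space of functions that are constant on each $T\in\mathcal T_h$. Define $Q_h:L^1(\Omega)\to U_h$ by $(Q_hv)|_T:=|T|^{-1}\int_Tv$. Jensen's and Poincaré's inequalities on the elements give

$$\|Q_hv\|_{L^r}\le\|v\|_{L^r},\qquad \|\phi-Q_h\phi\|_{L^{r'}}\le Ch\|\nabla\phi\|_{L^{r'}}\tag{2.2}$$

for $v\in L^r(\Omega)$ and $\phi\in W_0^{1,r'}(\Omega)$. The two schemes correspond to the choices

$$(V_h,P_h):=(L^r(\Omega),\mathrm{id})\qquad\text{and}\qquad (V_h,P_h):=(U_h,Q_h).$$

In both cases $P_h$ is a linear projection onto $V_h$ that does not increase the $L^r$-norm. The discrete problem is

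$$\min_{u_h\in V_h}J(y_h,u_h)\quad\text{subject to}\quad y_h=\mathcal G_hu_h\in K.\tag{2.3}$$

The constraint says that $|\nabla y_h|\le\delta$ on every element, so these are problems (2.9) and (2.23) of [10]. Each has a unique solution, for the same reasons as (1.2).

**Lemma 2.1.** *For both schemes the operator $E_h:=\mathcal G-\mathcal G_hP_h$ satisfies*

$$\|E_hv\|_Y\le Ch^{1-\frac dr}\|v\|_{L^r}\qquad\forall v\in L^r(\Omega),\ 0<h\le h_0.$$

*Proof.* For $P_h=\mathrm{id}$ this is (2.1). For $P_h=Q_h$ put $w:=v-Q_hv$, so that $E_hv=\mathcal Gw+(\mathcal G-\mathcal G_h)Q_hv$. The second term obeys the asserted bound by (2.1) and (2.2). For the first term, (2.2) gives $\|w\|_{L^r}\le2\|v\|_{L^r}$ and

$$\int_\Omega w\phi=\int_\Omega v(\phi-Q_h\phi)\le Ch\|v\|_{L^r}\|\nabla\phi\|_{L^{r'}}\qquad\forall\phi\in W_0^{1,r'}(\Omega),$$

that is, $\|w\|_{W^{-1,r}}\le Ch\|v\|_{L^r}$. We apply the Gagliardo–Nirenberg inequality $\|g\|_{L^\infty}\le C\|g\|_{L^r}^{1-d/r}\|g\|_{W^{1,r}}^{d/r}$, valid for $g\in W^{1,r}(\Omega)$ and $r>d$ [1, Theorem 5.8], to the components of $\nabla\mathcal Gw$. Together with (1.1) it yields

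$$\|\mathcal Gw\|_Y\le C\|w\|_{W^{-1,r}}^{1-\frac dr}\|w\|_{L^r}^{\frac dr}\le Ch^{1-\frac dr}\|v\|_{L^r}.\qquad\blacksquare$$

We also recall Clarkson's inequality [4]. For $s\ge2$ and $a,b\in\mathbb R$,

$$\Big|\frac{a+b}2\Big|^s+\Big|\frac{a-b}2\Big|^s\le\Big(\frac{a^2+b^2}2\Big)^{s/2}\le\frac{|a|^s+|b|^s}2.\tag{2.4}$$

The two steps are the superadditivity and the convexity of $t\mapsto t^{s/2}$ on $[0,\infty)$.

**Theorem 2.2.** *Let $(y,u)$ solve (1.2) and let $(y_h,u_h)$ solve (2.3), with either variational discretization or piecewise constant controls. Then for all $0<h\le h_0$, with $h_0$ as in (2.1),*

$$\|y-y_h\|\le Ch^{\frac12(1-\frac dr)}\quad\text{and}\quad\|u-u_h\|_{L^r}\le Ch^{\frac1r(1-\frac dr)}.$$

*Proof.* The zero control is admissible for both problems, so $\frac\alpha r\|u\|_{L^r}^r$ and $\frac\alpha r\|u_h\|_{L^r}^r$ are at most $J(0,0)=\frac12\|y_0\|^2$. Lemma 2.1 therefore gives

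$$\eta:=\tfrac12\max\{\|E_hu\|_Y,\|E_hu_h\|_Y\}\le Ch^{1-\frac dr}.$$

Let $\bar u:=\frac12(u+u_h)$ and $\bar y:=\frac12(y+y_h)\in K$. Since $y=\mathcal Gu$ and $y_h=\mathcal G_hP_hu_h$, we have

$$\mathcal G\bar u-\bar y=\tfrac12E_hu_h,\qquad \mathcal G_hP_h\bar u-\bar y=-\tfrac12E_hu.$$

Hence each of the two pairs $(z,v)=(\mathcal G\bar u,\bar u)$ and $(z,v)=(\mathcal G_hP_h\bar u,P_h\bar u)$ satisfies

$$\|z-\bar y\|_Y\le\eta,\qquad \|z\|_Y\le\delta+\eta,\qquad\|v\|_{L^r}\le\|\bar u\|_{L^r}.$$

Multiplying by $\lambda:=\delta/(\delta+\eta)\in(0,1]$ we obtain

$$\lambda z\in K,\qquad\|\lambda z-\bar y\|_Y\le(1-\lambda)(\delta+\eta)+\eta=2\eta,\qquad\|\lambda v\|_{L^r}\le\|\bar u\|_{L^r}.$$

By linearity, $(\lambda z,\lambda v)$ is admissible for (1.2) in the first case and for (2.3) in the second. In both cases (1.3) gives $J(\lambda z,\lambda v)\le J(\bar y,\bar u)+2L\eta$. Optimality now implies

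$$\max\{J(y,u),\,J(y_h,u_h)\}\le J(\bar y,\bar u)+2L\eta.\tag{2.5}$$

Finally, we integrate (2.4) with $s=2$ for $y-y_0$ and $y_h-y_0$, and with $s=r$ for $u$ and $u_h$. Together with (2.5) this gives

$$\frac18\|y-y_h\|^2+\frac{\alpha}{2^rr}\|u-u_h\|_{L^r}^r\le\frac{J(y,u)+J(y_h,u_h)}2-J(\bar y,\bar u)\le2L\eta\le Ch^{1-\frac dr},$$

which proves both estimates. $\blacksquare$

**Remark 2.3.** Convergence of the optimal values is a by-product. By convexity, $J(\bar y,\bar u)$ is at most the mean of the two optimal values, so (2.5) yields

$$|J(y,u)-J(y_h,u_h)|\le4L\eta\le Ch^{1-\frac dr}.$$

**Remark 2.4.** Suppose that the Tychonov term $\frac\alpha2\|v\|^2$ is added to $J$, as in [10, Section 3]. The a priori bound on the controls is unchanged, and neither $P_h$ nor multiplication by $\lambda$ increases the $L^2$-norm, so (2.5) still holds. Applying (2.4) with $s=2$ to the new term gives the additional estimate $\|u-u_h\|\le Ch^{\frac12(1-\frac dr)}$.

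**Remark 2.5.** The scaling uses that the zero control is admissible and has state zero, which is the setting of Theorems 2.5 and 2.7 in [10]. We do not treat control bounds, or an additional source term in the state equation such as the one in the numerical example of [10].
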